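\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Data-Driven Resilience Assessment against\\ Sparse Sensor Attacks without State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

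\begin{document}
\maketitle

\begin{abstract}
We characterize when poisoned input/output data certify that a linear system is $\varrho$-sparse observable. The data are noiseless, the order $n$ is known, and a fixed set of at most $\ell$ sensors is corrupted. Our condition is necessary and sufficient for every input and every data length. Unlike the existing condition, it needs no state measurements and no rank assumption, and it is not restricted to autonomous systems. We then consider records of length at least $2n$ whose input, if any, is persistently exciting of order $2n+1$. For such records, every level $\varrho\geq\ell$ that can be certified with state data can be certified without them, and the threshold $\ell$ is sharp. For rational data and a fixed number of inputs, these levels can be tested in polynomial time. Testing lower levels is coNP-hard. We give an algorithm whose exponent is linear in $\ell-\varrho$, which is the optimal order under the exponential time hypothesis.
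\end{abstract}

\section{Introduction}
Sparse observability determines how many corrupted sensors a linear system can tolerate \cite{Fawzi,Shoukry}: level $\ell$ permits detection of attacks on $\ell$ sensors, and level $2\ell$ permits state reconstruction. Shinohara, Johansson, and Sandberg \cite{SJS} asked which level can be certified from data, in the sense of data informativity \cite{vW}. Their main result \cite[Theorem~2]{SJS} answers this question for poisoned outputs of an autonomous system, provided that an uncorrupted, full-rank state trajectory is also recorded. They leave the case of input/output data open.

Several works treat neighboring questions. The informativity tests for observability in \cite{Eising}, and the attacks on such tests in \cite{Takaki}, use state data. The paper \cite{SecIdx} computes a security index from uncorrupted, persistently exciting input/output data, and \cite{DeePC} studies control when a known subset of the outputs is protected. Showkatbakhsh, Tabuada, and Diggavi \cite{STD} identify a system from attacked outputs up to an equivalence, but they assume sparse observability rather than certify it. Camlibel and Rapisarda \cite{CR} determine the least order that explains an arbitrary attack-free record, and when the record identifies the system.

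This paper solves the noiseless input/output problem left open in \cite{SJS}. The difficulty is that state data determine the system matrix, and hence all the eigenvectors to be tested. Without them, the attacker can introduce false modes, and a short record may determine no eigenvalue at all. For known order $n$ and attack bound $\ell$, our contributions are the following.
\begin{enumerate}
\item For an arbitrary attack-free record, we give an exact, finite test of whether all least-order explanations are observable from a given set of sensors (Theorem~\ref{th:clean}).
\item For an arbitrary poisoned record, we characterize informativity for $\varrho$-sparse observability (Theorem~\ref{th:main}). The setting of \cite{SJS} is a special case.
\item Under an excitation assumption, we show that state data are unnecessary for certifying any level $\varrho\geq\ell$, but can be necessary for $\varrho=\ell-1$ (Theorem~\ref{th:state}).
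\item Under the same assumption, we decide informativity of rational input/output data in time polynomial in their size, up to a factor $(p+1)^{2m+\max\{\ell-\varrho,0\}}$ for $p$ sensors and $m$ inputs. The problem is coNP-hard if either $m$ or $\ell-\varrho$ is unbounded (Theorem~\ref{th:complexity}).
\end{enumerate}

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:clean} and~\ref{sec:poisoned} treat attack-free and poisoned data, respectively. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} lists open questions.

\subsubsection*{Notation}
We write $v_I$ and $C_I$ for the entries and rows indexed by $I$, $\|v\|_0$ for the number of nonzero entries, and $[A;B]$ for vertical concatenation. The imaginary unit is $\ii$, the forward shift of sequences is $\sigma$, and $0^0=1$. Matrices may be void. All systems are real.

\section{Problem Formulation}\label{sec:problem}
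We first extend the model and the informativity notion of \cite{SJS} to input/output data.

\subsection{System Model}
Consider
\begin{align}\label{eq:sys}
\begin{aligned}
x(k+1)&=\bar Ax(k)+\bar Bu(k),\\
y(k)&=\bar Cx(k)+\bar Du(k)+a(k),
\end{aligned}
\end{align}
with $x(k)\in\R^n$, $n\geq1$, and $u(k)\in\R^m$, $m\geq0$. The output channels are indexed by the disjoint union $\cP\cup\cZ$. The set $\cP=\{1,\dots,p\}$ consists of the sensors. The attack $a(k)$ is arbitrary on a fixed unknown set $\Gamma^*\subseteq\cP$ with $|\Gamma^*|\leq\ell<p$, and is zero elsewhere.

The set $\cZ$ consists of \emph{auxiliary channels}, which are trusted signals that are recorded during the experiment but do not count as sensors. Our main interest is $\cZ=\emptyset$. State data correspond to $y_\cZ=x$.

\subsection{Data Model}
We know $n$, $\ell$, and samples $u(k),y(k)$ of (\ref{eq:sys}) for $0\leq k<T$, where $T\geq1$. A \emph{record} is a finite family of real input/output sequences, each finite or infinite. A system \emph{explains} a record if it generates each member from some initial state. For a channel set $I$, let $\cD_I$ be the record consisting of the measured sequence $(u,y_I)$.

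Let $\Sigma$ be the set of systems $(A,B,C,D)$ of order $n$ for which there is $S\subseteq\cP$, with $|S|=p-\ell$, such that $(A,B,C_{S\cup\cZ},D_{S\cup\cZ})$ explains $\cD_{S\cup\cZ}$. The true system belongs to $\Sigma$.

\subsection{Sparse Observability}
A system is \emph{observable from} $I$ if $(A,C_I)$ is observable. It is \emph{$\varrho$-sparse observable} if it is observable from $\cP\setminus R$ whenever $|R|\leq\varrho$. We assume that the true system is observable from $\cP$, and denote its largest level by $\delta^{\max}$.

\begin{definition}[cf.\ \cite{SJS}]
Let $0\leq\varrho<p$. The data are \emph{informative for $\varrho$-sparse observability} if all systems in $\Sigma$ are $\varrho$-sparse observable. The largest such $\varrho$ is denoted by $\varrho^{\max}$, with $\varrho^{\max}=-1$ if there is none.
\end{definition}

\subsection{Problem of Interest}
We seek to determine $\varrho^{\max}$ from the data. As in \cite{SJS}, the order is known. With the above definition this is unavoidable: if larger orders were admitted, the true system with an unobservable state appended would explain the data.

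\section{Resilience Assessment from Attack-free Data}\label{sec:clean}
This section studies one record that is taken at face value. We characterize when it has a least-order explanation that loses observability after given channels are removed, and then reduce the characterization to finitely many rank computations.

\subsection{Necessary and Sufficient Condition}
Let $\cD$ be a record with $q$ outputs. For $j\geq0$, let $\cH_j$ be the span of all windows
\[
[u(k);y(k);\dots;u(k+j);y(k+j)]
\]
that lie within a member of $\cD$. Let $\pi$ delete the last output block, and set $\cG_j\triangleq\pi\cH_j$ and
\begin{align}\label{eq:nu}
\nu(\cD)\triangleq\sum_{j\geq0}(\dim\cH_j-\dim\cG_j).
\end{align}
For one sequence of length $T$, we have $\cH_j=\{0\}$ for $j\geq T$, so (\ref{eq:nu}) is a finite sum of differences of Hankel ranks.

For one finite sequence with nonzero input, the next lemma is contained in \cite[Theorem~8]{CR}. We need it for general records and include a proof based on the observer canonical form.

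\begin{lemma}\label{lem:order}
Every system explaining $\cD$ has order at least $\nu(\cD)$. If $\nu(\cD)$ is finite, this order is attained, and every explaining system of this order is observable.
\end{lemma}
\begin{proof}
Let $V_j\triangleq\{\eta\in\R^q:[0;\eta]\in\cH_j\}$, so that $\nu(\cD)=\sum_j\dim V_j$. For an explaining system, put $O_j=[C;\dots;CA^j]$, with $O_{-1}$ void. Each element of $\cH_j$ is a trajectory of this system. Hence $V_j\subseteq CA^j\ker O_{j-1}$, and
\[
\dim V_j\leq\rank O_j-\rank O_{j-1}.
\]
Summation bounds $\nu(\cD)$ by the rank of the observability matrix. This proves the lower bound and the observability claim.

Now let $\nu(\cD)<\infty$. Deleting the first sample of each window gives $V_{j+1}\subseteq V_j$. Choose a basis $c_1,\dots,c_q$ of $\R^{1\times q}$ such that the annihilator of each $V_j$ is spanned by a subfamily. The integers $n_i\triangleq\min\{j:c_iV_j=\{0\}\}$ then sum to $\nu(\cD)$. On $\cH_{n_i}$, the functional that applies $c_i$ to the last output vanishes on $\ker\pi$, so it factors through $\pi$. Thus there are row vectors $\alpha_{is},\beta_{is}$ such that
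\begin{align}\label{eq:arx}
c_iy(k)=\sum_{s=1}^{n_i}\alpha_{is}y(k-s)+\sum_{s=0}^{n_i}\beta_{is}u(k-s)
\end{align}
at all times $k\geq n_i$ of every member. Introduce states $x_{is}$ for $1\leq s\leq n_i$, put $x_{i,n_i+1}\equiv0$, and consider
\begin{align*}
x_{is}(k+1)&=x_{i,s+1}(k)+\alpha_{is}y(k)+\beta_{is}u(k),\\
c_iy(k)&=x_{i1}(k)+\beta_{i0}u(k).
\end{align*}
The second line can be solved for $y(k)$, so this is a system of order $\nu(\cD)$. Drive the first line with a member of $\cD$. For $k\geq n_i$, the second line is (\ref{eq:arx}). For $k<n_i$, the value $x_{i1}(k)$ equals $x_{i,k+1}(0)$ plus a function of the data, so the second line holds for a suitable $x_{i,k+1}(0)$. Hence the system explains $\cD$.
\end{proof}

Next, we compare the data with exponential sequences. Let $N_j$ and $N_j'$ be the orthogonal projectors onto $\cH_j^\perp$ and $\cG_j^\perp$. Define the real polynomial matrices
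\begin{align*}
E_j(\lambda)&\triangleq[0_{m\times q};I_q;0_{m\times q};\lambda I_q;\dots;0_{m\times q};\lambda^jI_q],\\
P_j(\lambda)&\triangleq N_jE_j(\lambda),\qquad
Q_j(\lambda)\triangleq N_{j+1}'\pi E_{j+1}(\lambda).
\end{align*}

\begin{definition}\label{def:witness}
Let $\cD$ consist of one sequence of length $T$. A vector $v\in\C^q$ is a \emph{witness} for $\cD$ if, for some $0\leq j<T$ and $\lambda\in\C$, we have $P_j(\lambda)v=0$ and one of the following holds:
\begin{itemize}
\item[(a)] $\re(Q_j(\lambda)v)$ and $\im(Q_j(\lambda)v)$ are linearly independent;
\item[(b)] $\re(Q_j(\lambda)v)\neq0$ and $\im(P_{j+1}(\lambda)v)=0$.
\end{itemize}
\end{definition}

For real $\lambda$ and $v$, the requirement is simply $P_j(\lambda)v=0\neq Q_j(\lambda)v$. It says that the first $j+1$ samples of the free response $\lambda^kv$ lie in the span of the data, while the data do not prescribe the next sample. Section~\ref{sec:example} shows that this simpler requirement would be incorrect for nonreal $\lambda$.

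\begin{theorem}\label{th:clean}
Let $\cD$ consist of one sequence of length $T\geq1$, and let $K$ be a set of its output channels. Every explaining system of order $\nu(\cD)$ is observable from the complement of $K$ if and only if no witness for $\cD$ is supported in $K$.
\end{theorem}
\begin{proof}
For $\lambda\in\C$ and $v\neq0$, let $\cD'$ be $\cD$ together with the two infinite sequences that have zero input and outputs $\re(\lambda^kv)$ and $\im(\lambda^kv)$. Call $(\lambda,v)$ \emph{compatible} if $\nu(\cD')=\nu(\cD)$.

\emph{Step 1: Reduction to compatible pairs.}
Suppose that an explaining system of order $\nu(\cD)$ is unobservable from the complement of $K$. By the Hautus test, it has an eigenvector $\xi$, with eigenvalue $\lambda$, such that $v=C\xi$ is supported in $K$. Lemma~\ref{lem:order} gives $v\neq0$. The initial states $\re\xi$ and $\im\xi$ generate the added sequences, so $(\lambda,v)$ is compatible.

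Conversely, let $(\lambda,v)$ be compatible with $v$ supported in $K$. Some system of order $\nu(\cD)$ explains $\cD'$. At least one added sequence is nonzero, and its initial state is a nonzero state that is unobservable from the complement of $K$.

It remains to show that $K$ supports a compatible pair if and only if it supports a witness.

\emph{Step 2: A chain of subspaces.}
Fix $(\lambda,v)$ and write $e_j=E_j(\lambda)v$. Define the real subspaces of $\C$
\begin{align*}
\fh_j&\triangleq\{\alpha:\re(\alpha e_j)\in\cH_j\},\\
\fg_j&\triangleq\{\alpha:\pi\re(\alpha e_j)\in\cG_j\}.
\end{align*}
The window spaces of $\cD'$ are $\cH_j'=\cH_j+\{\re(\alpha e_j):\alpha\in\C\}$. By (\ref{eq:nu}), compatibility means $\cH_j'\cap\ker\pi\subseteq\cH_j$ for every $j$. There is $h\in\cH_j$ with $h+\re(\alpha e_j)\in\ker\pi$ exactly when $\alpha\in\fg_j$, and this sum lies in $\cH_j$ exactly when $\alpha\in\fh_j$. Therefore
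\begin{align}\label{eq:compat}
(\lambda,v)\text{ is compatible}\iff\fg_j=\fh_j\ \text{ for all }j.
\end{align}
Deleting the last input block maps $\cG_{j+1}$ into $\cH_j$. Deleting the first input/output sample maps $\cG_{j+1}$ into $\cG_j$. Hence
\begin{align}\label{eq:chain}
\fg_{j+1}\subseteq\fh_j\subseteq\fg_j,\qquad\lambda\fg_{j+1}\subseteq\fg_j.
\end{align}
Moreover, $\fg_0=\C$ because $\pi e_0=0$, and $\fg_T\neq\C$ because $\cG_T=\{0\}$ and $v\neq0$. Finally, $P_j(\lambda)v=0$ means $\fh_j=\C$, condition (a) means $\fg_{j+1}=\{0\}$, and condition (b) means $\fg_{j+1}=\fh_{j+1}=\ii\R$.

\emph{Step 3: A compatible pair gives a witness.}
Let $j<T$ be the largest index with $\fg_j=\C$. By (\ref{eq:compat}), $\fh_j=\C$. If $\fg_{j+1}=\{0\}$, then (a) holds. Otherwise $\fg_{j+1}=\fh_{j+1}$ is a real line. Multiplying $v$ by a nonzero complex number rotates this line to $\ii\R$, and then (b) holds. The support of $v$ is unchanged.

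\emph{Step 4: A witness gives a compatible pair.}
Let $v$ be a witness with parameters $j$ and $\lambda$. Then $v\neq0$, and (\ref{eq:chain}) gives $\fg_s=\fh_s=\C$ for $s\leq j$. We verify (\ref{eq:compat}) for $s>j$.

Under (a), all these spaces are zero. Under (b) with nonreal $\lambda$, both $\fg_{j+2}$ and $\lambda\fg_{j+2}$ lie in $\ii\R$. Thus the two spaces agree at $s=j+1$ and vanish for $s\geq j+2$. Under (b) with real $\lambda$, first replace $v$ by $\re v$, which still satisfies $P_j(\lambda)v=0$ and (b), and is supported in $K$. Then every $e_s$ is real, so $\ii\R\subseteq\fh_s\subseteq\fg_s\subseteq\fg_{j+1}=\ii\R$ for all $s>j$.
\end{proof}

In particular, for $\ell=0$ and $\cZ=\emptyset$, the data are informative for $\varrho$-sparse observability exactly when $\nu(\cD_\cP)=n$ and every witness has more than $\varrho$ nonzero entries.

\subsection{Finite Rank Test}
Although $\lambda$ ranges over $\C$, only finitely many values need to be examined. The \emph{normal rank} of a polynomial matrix is its largest rank over all $\lambda$.

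\begin{proposition}\label{prop:finite}
Fix $j$ and $K$. Let $P$, $Q$, and $P^+$ consist of the columns of $P_j$, $Q_j$, and $P_{j+1}$ indexed by $K$. If $[P;Q]$ has larger normal rank than $P$, then $K$ supports a witness with parameter $j$.

Otherwise, such a witness can occur only at the finitely many $\lambda$ where $P(\lambda)$ falls below its normal rank. At such a point, let the columns of $W$ be a basis of $\ker P(\lambda)$, and put $\Omega=Q(\lambda)W$ and $\Psi=P^+(\lambda)W$. A witness occurs there if and only if $\rank[\re\Omega,\im\Omega]\geq2$ or
\begin{align}\label{eq:rankb}
\rank\begin{bmatrix}\im\Psi&\re\Psi\\ \re\Omega&-\im\Omega\end{bmatrix}>\rank[\im\Psi,\re\Psi].
\end{align}
\end{proposition}
\begin{proof}
If the normal ranks differ, choose a real $\lambda$ at which both are attained. A real vector in $\ker P(\lambda)\setminus\ker Q(\lambda)$ satisfies (b). If they agree, then $\ker P(\lambda)\subseteq\ker Q(\lambda)$ wherever $P$ attains its normal rank, which excludes both (a) and (b).

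At the remaining points, write $v_K=Wc$. Expressing (b) in terms of $[\re c;\im c]$ gives (\ref{eq:rankb}). Condition (a) fails for all $c$ exactly when each vector in the range of $\Omega$ is a complex multiple of a real vector. Such a range has dimension at most one, since otherwise it would contain $r_1+\ii r_2$ for independent real $r_1,r_2$. Thus (a) fails for all $c$ exactly when $\rank[\re\Omega,\im\Omega]\leq1$.
\end{proof}

\section{Resilience Assessment from Poisoned Data}\label{sec:poisoned}
We now allow attacks. After the general condition, we examine the value of state data and the computational cost under sufficient excitation.

\subsection{Necessary and Sufficient Condition}
Write $\nu(I)\triangleq\nu(\cD_I)$. Call $S\subseteq\cP$ \emph{consistent} if $|S|=p-\ell$ and $\nu(S\cup\cZ)\leq n$. Any $p-\ell$ unattacked sensors form a consistent set.

\begin{theorem}\label{th:main}
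For every input and every $T\geq1$, the data are informative for $\varrho$-sparse observability if and only if each consistent set $S$ satisfies $\nu(S\cup\cZ)=n$ and
\begin{align}\label{eq:main}
\|v_S\|_0>\varrho\quad\text{for every witness }v\text{ for }\cD_{S\cup\cZ}.
\end{align}
\end{theorem}
\begin{proof}
For necessity, let $S$ be consistent. Any system of order $n$ explaining $\cD_{S\cup\cZ}$ extends to a member of $\Sigma$ by giving the sensors in $\cP\setminus S$ zero rows, a device taken from \cite{SJS}. If $\nu(S\cup\cZ)<n$, Lemma~\ref{lem:order} provides an explanation of lower order. Appending unobservable states then produces an unobservable member of $\Sigma$.

Suppose instead that $\nu(S\cup\cZ)=n$ and that a witness violates (\ref{eq:main}). Let $R$ be the support of $v_S$. Theorem~\ref{th:clean} with $K=R\cup\cZ$ gives an explanation of order $n$ that is unobservable from $S\setminus R$. Its extension is unobservable from $\cP\setminus R$, and $|R|\leq\varrho$.

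For sufficiency, take a member of $\Sigma$ and its set $S$. This set is consistent by Lemma~\ref{lem:order}, so $\nu(S\cup\cZ)=n$. If $|R|\leq\varrho$, then no witness is supported in $(R\cap S)\cup\cZ$. By Theorem~\ref{th:clean}, the system is observable from $S\setminus R$, and hence from $\cP\setminus R$.
\end{proof}

Proposition~\ref{prop:finite} makes this a finite test.

To recover the setting of \cite{SJS}, take $m=0$ and $y_\cZ=x$, and suppose that $X^-=[x(0),\dots,x(T-1)]$ has rank $n$. That paper also records $x(T)$. To match the lengths, append the sensor sample $Y(X^-)^\dagger x(T)$, where $Y$ collects the measured sensor samples. This adds no constraint, because $C_SX^-=Y_S$ implies $C_S=Y_S(X^-)^\dagger$. In every member of $\Sigma$ the matrix $C_\cZ$ is invertible, so we may choose coordinates with $C_\cZ=I_n$. In these coordinates, $\Sigma$ is exactly the set of systems considered in \cite[Theorem~2]{SJS}.

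\subsection{The Role of State Data}
The rest of this section uses the following assumption.

\begin{assumption}\label{as:pe}
We have $T\geq2n$. If $m\geq1$, the input is persistently exciting of order $2n+1$, that is, its block Hankel matrix with $2n+1$ block rows has full row rank \cite{Willems}.
\end{assumption}

The attacker cannot affect this assumption. Call a channel $i$ \emph{regular} if $\nu(\{i\})\leq n$. For such a channel, take an explaining system of order at most $n$, with initial state $x_0$ and feedthrough $D_i$, and set
\[
h_i(k)\triangleq C_iA^k[B,x_0],\qquad k\geq0.
\]
For a set $I$ of regular channels, define
\[
M_I\triangleq\operatorname{span}\{\sigma^sh_i:i\in I,\ s\geq0\},\qquad f(I)\triangleq\dim M_I.
\]
A \emph{realization} of $I$ is a system with an initial state that reproduces $D_i$ and $h_i$ for all $i\in I$. Every realization explains $\cD_I$. The next lemma adapts classical realization theory \cite{HoKalman}.

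\begin{lemma}\label{lem:real}
Under Assumption~\ref{as:pe}, the following hold.
\begin{enumerate}
\item $D_i$ and $h_i$ depend only on the data.
\item The least order of a realization of $I$ is $f(I)$. In a realization of this order, $(A,[B,x_0])$ is reachable, and the system is observable from $J\subseteq I$ if and only if $f(J)=f(I)$.
\item A channel set $I$ has $\nu(I)\leq n$ if and only if its channels are regular and $f(I)\leq n$. In that case $\nu(I)=f(I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The difference of two explanations is a system $(A,B,C,D)$ of order $N\leq2n$ whose output vanishes for $k<T$. Let $\chi$ be its characteristic polynomial, and put $\beta(s)=\chi(s)(D+C(sI-A)^{-1}B)$. This is a polynomial row of degree at most $N$. The Cayley--Hamilton theorem gives $(\beta(\sigma)u)(k)=0$ for $0\leq k<T-N$, so $\beta=0$ by excitation. Thus $D$ and all $CA^kB$ vanish, and the output is $CA^kx_0$. Since $T\geq N$, it vanishes for all $k$.

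2) For a realization, let $\Phi$ map a row vector $c$ to the sequence $(cA^k[B,x_0])_{k\geq0}$. Then
\begin{align}\label{eq:Phi}
M_J=\Phi\big(\operatorname{span}\{C_iA^s:i\in J,\ s\geq0\}\big)
\end{align}
for $J\subseteq I$. Hence the order is at least $f(I)$. If equality holds, $\Phi$ is injective. Injectivity is equivalent to reachability, and (\ref{eq:Phi}) gives the observability claim. To attain $f(I)$, stack a basis of $M_I$ into a matrix sequence $b$, and define $A$, $C_i$, and $[B,x_0]$ by $\sigma b=Ab$, $h_i=C_ib$, and $[B,x_0]=b(0)$.

3) By 1), the explanations of order at most $n$ are exactly the realizations of order at most $n$. Apply 2) and Lemma~\ref{lem:order}.
\end{proof}

The search for witnesses can now be dropped.

\begin{proposition}\label{prop:rank}
Under Assumption~\ref{as:pe}, the data are informative for $\varrho$-sparse observability if and only if
\begin{align}\label{eq:rank}
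\nu(S\setminus R)=n\quad\text{for all consistent }S\text{ and all }|R|\leq\varrho.
\end{align}
\end{proposition}
\begin{proof}
For consistent $S$, we have $\nu=f$ on all subsets of $S\cup\cZ$. If the data are informative, then $f(S\cup\cZ)=n$ by Theorem~\ref{th:main}. A realization of this order, extended by zero rows, lies in $\Sigma$. It is therefore observable from $S\setminus R$, and Lemma~\ref{lem:real} gives (\ref{eq:rank}).

Conversely, under (\ref{eq:rank}), a member of $\Sigma$ with set $S$ is a realization of $S\cup\cZ$ of order $n=f(S\setminus R)$. By Lemma~\ref{lem:real}, it is observable from $S\setminus R$.
\end{proof}

Let $\varrho_0^{\max}$ be the index obtained after discarding the auxiliary channels.

\begin{theorem}\label{th:state}
Under Assumption~\ref{as:pe}, $\varrho_0^{\max}\leq\varrho^{\max}$, with equality whenever $\varrho^{\max}\geq\ell$. For every $\ell\geq1$, there are data satisfying Assumption~\ref{as:pe}, with $y_\cZ=x$, for which $\varrho^{\max}=\ell-1$ and $\varrho_0^{\max}=-1$.
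\end{theorem}
\begin{proof}
Discarding $\cZ$ can only enlarge the family of consistent sets, so (\ref{eq:rank}) gives the inequality. Suppose that $\varrho^{\max}\geq\ell$. Let $S_0$ be consistent with $\cZ$ retained, and let $S$ be consistent with $\cZ$ discarded. Since $|S_0\setminus S|\leq\ell$, condition (\ref{eq:rank}) gives $f(S_0\cap S)=n$. Both $M_S$ and $M_{S_0\cup\cZ}$ contain $M_{S_0\cap S}$ and have dimension at most $n$. They are therefore equal, and $M_\cZ\subseteq M_S$. Hence $S$ is also consistent with $\cZ$ retained. The two families coincide, and so do the indices.

For the last claim, take $m=0$, $n=2$, $p=2\ell$, and $T=4$. Let $x(k)=[1;2^k]$ and let every sensor have row $[1,1]$. The attacker replaces the last $\ell$ sensor outputs by $3^k$. With state data, each attacked sensor has $f(\{i\}\cup\cZ)=3$. The first $\ell$ sensors then form the only consistent set, and (\ref{eq:rank}) gives $\varrho^{\max}=\ell-1$. Without state data, the attacked sensors form a consistent set with $\nu=1$, so $\varrho_0^{\max}=-1$.
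\end{proof}

Thus, under Assumption~\ref{as:pe}, state data are not needed to certify either detection (level $\ell$) or reconstruction (level $2\ell$). We can also determine the worst-case loss caused by poisoning.

\begin{corollary}\label{cor:loss}
Let Assumption~\ref{as:pe} hold and let $(\bar A,[\bar B,x(0)])$ be reachable. With or without auxiliary channels, the minimum of $\varrho^{\max}$ over all admissible attacks is $\max\{\delta^{\max}-2\ell,-1\}$.
\end{corollary}
\begin{proof}
Let $S$ be consistent and $|R|\leq\delta^{\max}-2\ell$. The set $I=S\setminus(R\cup\Gamma^*)$ omits at most $\delta^{\max}$ sensors. The true system is thus a reachable and observable realization of $I$, and (\ref{eq:Phi}) gives $f(I)=n$. This proves (\ref{eq:rank}) and the lower bound.

For the upper bound, choose $\delta^{\max}+1$ sensors whose removal destroys observability. Partition them into $W_1,W_2,W_3$ with $|W_1|,|W_2|\leq\ell$ and $|W_3|=\max\{\delta^{\max}+1-2\ell,0\}$. Let the attacker set the outputs in $W_1$ to zero. Setting the rows $W_1\cup W_2$ of $\bar C$ and $\bar D$ to zero gives a member of $\Sigma$ that is unobservable from $\cP\setminus W_3$. Hence $\varrho^{\max}\leq|W_3|-1$.
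\end{proof}

\subsection{Complexity and Polynomial-Time Algorithm}
Checking (\ref{eq:rank}) directly involves all $\binom p\ell$ choices of $S$. Algorithm~\ref{alg} avoids this search. For a set $U$ of regular sensors, a \emph{cut} of $U$ is an inclusion-minimal set $\Delta\subseteq U$ with $f(U\setminus\Delta)<f(U)$. In this subsection the data are rational, with total bit length $L$.

\begin{algorithm}[t]
\caption{Informativity test for poisoned input/output data under Assumption~\ref{as:pe}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $(u,y_\cP)$, $n$, $\ell$, and $\varrho$
\Statex \textbf{Output:} Whether $\varrho^{\max}\geq\varrho$
\State Let $\cP_0$ be the set of regular sensors, and set $U=\cP_0$.
\While{$U$ has a cut $\Delta$ with $|\Delta|\leq\varrho$}
\State Replace $U$ by $U\setminus\Delta$.
\EndWhile
\State If $f(U)<n$, \textbf{return} no.
\State Let $\cL$ consist of all $S\subseteq\cP_0$ that are disjoint from some cut of $U$ and satisfy $|S|=p-\ell$ and $f(S)\leq n$.
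\State If $f(U)=n$ and $|U|\geq p-\ell$, add $U$ to $\cL$.
\State \textbf{return} yes if every $S\in\cL$ has $f(S)=n$ and has no cut of size at most $\varrho+|S|-(p-\ell)$, and no otherwise.
\end{algorithmic}
\end{algorithm}

For a known model, sparse observability is tractable when the geometric multiplicities are bounded \cite{Zhang}; see also \cite{Mao}. The following lemma uses that idea to list cuts.

\begin{lemma}\label{lem:cuts}
Under Assumption~\ref{as:pe}, a set $U$ of regular sensors has at most $np(p+1)^m$ cuts. They can be listed in time $(p+1)^mL^{O(1)}$.
\end{lemma}
\begin{proof}
The construction in Lemma~\ref{lem:order} gives a rational model of each sensor. Stacking these models block diagonally and applying the Kalman decomposition to $(A,[B,x_0],C)$ gives a rational realization of order $f(U)\leq np$. These steps use only linear algebra and take polynomial time. In particular, $f$ can be evaluated in polynomial time.

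By reachability, each eigenvalue of $A$ has geometric multiplicity at most $m+1$. Factor the characteristic polynomial over $\Q$, which takes polynomial time \cite{LLL}. For an irreducible factor $\phi$ and $J\subseteq U$, let $W_\phi(J)$ be the set of rational vectors in $\ker\phi(A)$ that are unobservable from $J$. This is a vector space over the field $\Q[s]/(\phi)$, with $s$ acting as $A$, and its dimension is at most $m+1$.

Let $\Delta$ be a cut. By Lemma~\ref{lem:real}, $J=U\setminus\Delta$ is a maximal set from which the realization is unobservable. Hence $W_\phi(J)\neq\{0\}$ for some $\phi$. Starting from the empty set, add sensors of $J$ that lower the dimension of $W_\phi$. This yields $J_0\subseteq J$ with $|J_0|\leq m$ and $W_\phi(J_0)=W_\phi(J)$. By maximality,
\[
J=\{i\in U:C_iW_\phi(J_0)=\{0\}\}.
\]
There are at most $np(p+1)^m$ pairs $(\phi,J_0)$. Each gives one candidate, which is checked with $O(p)$ evaluations of $f$.
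\end{proof}

\begin{theorem}\label{th:complexity}
Consider the problem of deciding informativity for $\varrho$-sparse observability from rational data that are generated by (\ref{eq:sys}), satisfy Assumption~\ref{as:pe}, and have $\cZ=\emptyset$.
\begin{enumerate}
\item Algorithm~\ref{alg} solves the problem in time
\[
(p+1)^{2m+\max\{\ell-\varrho,0\}}L^{O(1)}.
\]
\item The problem is coNP-hard even for $m=0$. Under the exponential time hypothesis (ETH), the case $m=0$, $\varrho<\ell$ has no algorithm with running time $g(\ell-\varrho)L^{o(\ell-\varrho)}$ for any computable $g$.
\item If $m$ is unbounded, the problem is coNP-hard even for $\ell=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Call $S\subseteq\cP_0$ \emph{robust} if $f(S\setminus R)=f(S)$ whenever $|R|\leq\varrho$. Call $U$ \emph{closed} if it contains every $i\in\cP_0$ with $M_{\{i\}}\subseteq M_U$. We claim that, throughout the loop, $U$ is closed and contains every robust set. Both properties hold initially. When a cut $\Delta$ is removed, its minimality gives $M_{\{i\}}\not\subseteq M_{U\setminus\Delta}$ for each $i\in\Delta$. Hence $U\setminus\Delta$ is closed. A robust $S\subseteq U$ satisfies $M_S=M_{S\setminus\Delta}\subseteq M_{U\setminus\Delta}$, so $S\subseteq U\setminus\Delta$. This proves the claim.

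If the data are informative, every consistent set is robust and has $f=n$. Therefore line~5 is correct. Now suppose that $f(U)\geq n$, and let $S$ be consistent. If $f(S\cap U)<f(U)$, then $U\setminus S$ contains a cut of $U$, so $S\in\cL$. Otherwise
\[
n\geq f(S)\geq f(S\cap U)=f(U)\geq n.
\]
Then $M_S=M_U$, so $S\subseteq U$ by closedness, and $U\in\cL$. Consequently, the consistent sets are exactly the subsets of size $p-\ell$ of members of $\cL$. Line~8 is therefore equivalent to (\ref{eq:rank}).

The loop runs at most $p$ times, after which all cuts of $U$ have more than $\varrho$ elements. In line~6, the set $\cP_0\setminus S$ has at most $\ell$ elements and contains a cut. Each cut thus gives at most $(p+1)^{\max\{\ell-\varrho,0\}}$ candidates. Applying Lemma~\ref{lem:cuts} to $U$ and to each member of $\cL$ gives the running time.

2) Deciding whether a graph $(V,E)$ has a clique of size $\kappa$ is NP-hard, and under ETH it cannot be done in time $g(\kappa)|V|^{o(\kappa)}$ \cite{Chen}. We may assume $\kappa\geq2$ and $b\triangleq\binom\kappa2\leq|E|$. Choose any polynomially bounded $\varrho\geq0$, and put $\ell=\varrho+\kappa$, $n=2|E|$, and $T=2n$. Let $\cP$ be the disjoint union of $V$, a set $W$ of size $\varrho$, and a set $\Gamma^*$ of size $\ell$.

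For each edge $e$, create two modes with support $e\cup W$, and label these modes $1,\dots,n$. Create $2b-1$ false modes with support $\Gamma^*$, labeled $n+1,\dots,n+2b-1$. Let $y_i(k)$ be the sum of $\mu^k$ over the labels $\mu$ whose support contains $i$. These data have polynomial bit length. They arise from an observable system with $\bar A=\operatorname{diag}(1,\dots,n)$ under an attack on $\Gamma^*$. Every sensor sees at most $n$ modes and is therefore regular. Since distinct exponentials are linearly independent,
\[
f(\cP\setminus\Gamma)=n+2b-1-c(\Gamma),
\]
where $c(\Gamma)$ counts the modes whose support lies in $\Gamma$.

The set $\cP\setminus\Gamma^*$ is consistent. It satisfies (\ref{eq:rank}), because each true mode is seen by $\varrho+2$ of its sensors. Now let $|\Gamma|=\ell$ and $\Gamma\neq\Gamma^*$. Then $\Gamma$ contains no false support. If it contains any support, it contains $W$ and at most $\kappa$ vertices. Hence $c(\Gamma)=2b$ if $\Gamma$ is the union of $W$ and a clique of size $\kappa$, and $c(\Gamma)\leq2b-2$ otherwise. In the first case, $\cP\setminus\Gamma$ is consistent with $\nu=n-1$. In the second case, it is not consistent. The data are thus informative exactly when there is no clique of size $\kappa=\ell-\varrho$.

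3) It is NP-hard to decide whether a rational $p\times m$ matrix $\bar C$ of rank $m$ has $m$ linearly dependent rows \cite{Khachiyan}. Take $n=m$, $\bar A=0$, $\bar B=I_m$, $\bar D=0$, $x(0)=0$, and $T=(m+1)(2n+1)-1$. Apply a unit impulse to input $i$ at time $i(2n+1)-1$ for $i=1,\dots,m$. The Hankel matrix in Assumption~\ref{as:pe} is then a permutation matrix. For $\ell=0$, Corollary~\ref{cor:loss} gives $\varrho^{\max}=\delta^{\max}$. This is at least $p-m$ exactly when every $m$ rows of $\bar C$ are independent.
\end{proof}

For fixed $m$, every level $\varrho\geq\ell$ can therefore be tested in polynomial time, however large $\ell$ is. By Theorem~\ref{th:state}, the same holds when auxiliary channels are present.

Neither source of hardness occurs in the setting of \cite{SJS}. There, $\rank X^-=n$ makes $x(0)$ a cyclic vector of $\bar A$, so all geometric multiplicities equal one. The additional spectral condition of \cite{SJS} thus holds automatically, and the polynomial-time algorithms of that paper always apply.

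\section{Numerical Example}\label{sec:example}
We give data that are informative although they violate Assumption~\ref{as:pe} and determine no eigenvalue. Let $m=\ell=0$, $\cZ=\emptyset$, $p=2$, $n=5$, $T=7$, and
\[
y_1=(0,0,0,1,0,0,0),\qquad y_2=(1,0,-1,1,0,1,0).
\]
The characteristic polynomials of systems in $\Sigma$ are the monic quintics that annihilate all length-six windows of both sequences. Solving these four linear equations gives
\[
\chi_\theta(s)=s^5+\theta s^4+\theta s-1,\qquad\theta\in\R.
\]
Since $\chi_0$ and $\chi_1$ are coprime, no eigenvalue is shared by all explanations.

Suppose that a member of $\Sigma$ is unobservable from sensor $i$. Then a proper real monic factor of $\chi_\theta$ annihilates $y_i$. The monic quartics annihilating $y_1$ and $y_2$ are, respectively,
\[
s^4+\alpha,\qquad s^4-\tfrac12s^3+\alpha s^2+(\alpha+1)s+\alpha+\tfrac12,
\]
with $\alpha\in\R$. Their cubic coefficients are fixed. This rules out annihilators of lower degree, whose monic quartic multiples would have arbitrary cubic coefficients. Comparing coefficients shows that these quartics can divide $\chi_\theta$ only if $\alpha^2+1=0$ and $2\alpha^2+\alpha+1=0$, respectively. Neither equation has a real root, so $\varrho^{\max}=1$.

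Now take $j=2$, $\lambda=\ii$, and $v=[0;1]$. The vector $E_2(\ii)v$ is the window starting at time $0$ plus $\ii$ times the window starting at time $4$. It is not a complex combination of the windows starting at times $0,\dots,3$, which span $\cG_3$. Hence $P_2(\ii)v=0\neq Q_2(\ii)v$. A complex rank test of Hautus type would therefore wrongly reject these data. Conditions (a) and (b) of Definition~\ref{def:witness} exclude this pair, since no real explanation contains it.

\section{Conclusion}\label{sec:conclusion}
For noiseless systems of known order, we characterized the sparse observability that an arbitrary poisoned input/output record can certify. Under Assumption~\ref{as:pe}, the level $\varrho=\ell$ is a threshold. At or above it, state data are unnecessary, and rational data can be tested in polynomial time for a fixed number of inputs. Below it, state data can be indispensable, and the test without them is coNP-hard. Noisy records, corrupted input data, and the complexity of the test without Assumption~\ref{as:pe} are not settled here.

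\end{document}
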